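# Average Envy-freeness with Nearly Equal Bundle Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Average envy-freeness up to one item (AEF-1) compares bundles by the mean value of their items. Han, Tao and Xia showed that it can always be achieved for additive valuations, but their allocation leaves all agents except one with at most one item. We ask whether AEF-1 can be guaranteed with bundles of comparable size.

The answer depends on when the sizes are chosen. If sizes $q_1,\dots,q_n\ge2$ are fixed in advance, a guarantee requires that, for every two agents, $q_i-1$ divides $q_h$ or $q_h-1$ divides $q_i$. This condition is also sufficient, except possibly when the sizes include 4, 5 and 6. It forces doubly exponential growth when every size is at least three. In contrast, if sizes may depend on the valuations, every additive instance has an AEF-1 allocation whose bundle sizes differ by at most $2^{O(n^4)}$, regardless of the number of items. For integer values in $\{0,\dots,U\}$, a difference of $O(n^6\log(U+1))$ suffices. Both allocations can be found in polynomial time.

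## 1 Introduction

When items carry responsibilities, agents care both about what they receive and about how much. Han et al. [2023] introduced average envy-freeness to compare the quality of bundles of different sizes, and quotas to control those sizes. Their existence proof for AEF-1 divides $m>n$ items into bundles of sizes $1,\dots,1,m-n+1$. They note that this is unrealistic, and go on to study the complexity of deciding whether a given quota can be met. Even the most natural quota can be infeasible.

**Example 1.** Two reviewers share six papers. Both value three of the papers at 1 and the others at 0. If each gets three papers, one of them has at most one valuable paper. Removing a paper from her own bundle leaves her comparing at most $1/2$ with at least $2/3$. Removing one from the other bundle leaves her comparing at most $1/3$ with at least $1/2$. So AEF-1 fails. However, bundles with values $(1,0)$ and $(1,1,0,0)$ cause no envy at all.

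Here a small change in the sizes restores fairness. With many agents and different valuations, a change that settles one comparison may upset several others. This leads to our question: **how unequal must the bundle sizes be for AEF-1 to be guaranteed?**

### 1.1 Our contribution

The *imbalance* of an allocation is the difference between its largest and smallest bundle sizes. Our main result is that, for additive valuations, AEF-1 is always achievable with an imbalance bounded in terms of the number of agents alone (Theorem 2). For a fixed number of agents, everyone receives $m/n\pm O(1)$ items. For integer values, a second algorithm gives a bound that is polynomial in $n$ and in the number of bits per value (Theorem 3). To our knowledge, the only earlier guarantee was the imbalance $m-n$ of the construction above.

These results need the sizes to depend on the valuations. Call a size vector *safe* if it admits an AEF-1 allocation for every additive profile. Theorem 1 determines the safe vectors with entries at least two, apart from those containing all of 4, 5 and 6. With three or more agents, every safe vector leaves someone with at most $\sqrt m+1$ items.

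| Sizes | Additive valuations | Result |
|---|---|---|
| Fixed in advance, all $\ge2$ | General | Pairwise divisibility is necessary, and is sufficient if 4, 5, 6 do not all occur |
| Fixed in advance, all $\ge3$, with $n\ge3$ | General | A guarantee requires $m>2^{2^{n-2}}$ |
| Chosen by the algorithm | General | Imbalance $2^{O(n^4)}$ |
| Chosen by the algorithm | Values in $\{0,\dots,U\}$ | Imbalance $O(n^6\log(U+1))$ |

*Table 1: Guarantees for AEF-1 with $n$ agents and $m$ items.*

We do not claim that the two upper bounds are tight. Our best lower bound on the imbalance is 2.

## 2 Related Works

The closest work is Han et al. [2023]. Besides existence without quotas, they prove hardness with quotas. For a constant number of agents they give an exact algorithm for binary valuations and an approximation algorithm for general ones. Both algorithms may report that the quota is infeasible.

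Existence results with controlled sizes use other relaxations. Shoshan et al. [2023] and Igarashi et al. [2024] allow a removal from *each* of the two bundles for additive goods and chores. Cookson et al. [2026] obtain this guarantee with imbalance at most one for arbitrary set functions, provided that they are identical or that $n$ is a prime power. Their theorem applies to averages, but AEF-1 allows only one removal in total. Bogomolnaia [2025] compares averages under exact quotas and obtains ordinal envy-freeness up to one upgrade by a picking sequence. Teh [2026] and Lin et al. [2026] achieve a single removal for additive goods and chores with predetermined weights, without constraints on sizes.

We borrow several tools. The picking sequence in Theorem 1 is that of Chakraborty et al. [2021], with weights $q_i-1$ and particular tie-breaking. Lemma 1 adapts the top-trading envy-cycle method of Bhaskar et al. [2021]. The grouping in Lemma 2 follows the absorbing-set idea of Alcalde-Unzu and Molis [2011]. The prices in Theorem 3 are a multiplicative form of the subsidies of Halpern and Shah [2019]. Bounding subsidies by starting from a nearly envy-free allocation appears in Brustle et al. [2020] and Kawase et al. [2024].

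## 3 Preliminaries

**Instance.** There is a set $N$ of $n\ge2$ agents and a set of $m$ items. Agent $i$ has a nonnegative additive valuation $v_i$. Her average value for a set $B$ is $u_i(B)=v_i(B)/|B|$, with $u_i(\emptyset)=0$. We write $B-g$ for $B\setminus\{g\}$. Running times refer to rational inputs.

**Allocation.** An allocation $(A_1,\dots,A_n)$ partitions the items. A partial allocation may leave some unallocated. An exact quota $q=(q_1,\dots,q_n)$, with $\sum_iq_i=m$, requires $|A_i|=q_i$.

**Definition 1 (AEF-1).** Agent $i$ *envies* a bundle $B$ if $u_i(B)>u_i(A_i)$. She *accepts* $B$ if she does not envy it, or if $u_i(A_i-g)\ge u_i(B-g)$ for some $g\in A_i\cup B$. A possibly partial allocation is AEF-1 if every agent accepts every bundle.

If $|A_i|\ge2$, the first alternative implies the second, since $i$ can remove her worst item. For instances with few items we use Proposition 1 of Han et al. [2023]: every instance has an AEF-1 allocation, and one can be computed in polynomial time.

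**Round robin.** In a round, agents $1,\dots,n$ in turn take a favorite unallocated item. After $k\ge2$ rounds, we call the bundles $Y_1,\dots,Y_n$ the *bases* and the set $P$ of remaining items the *pool*. Let $g_a$ be the first item of $Y_a$, let $\lambda_i=u_i(Y_i)$, and let $\beta_i(1)\ge\beta_i(2)\ge\cdots$ be $i$'s values for the items of $P$.

Every item of $Y_i$ is worth at least $\beta_i(1)$ to $i$. She also weakly prefers her pick in round $t$ to every pick in round $t+1$. Hence, for all $i$ and $a$,
$$\lambda_i\ge\beta_i(1),\qquad v_i(Y_a-g_a)\le k\lambda_i-\beta_i(1).\tag{1}$$

## 4 AEF-1 with an exact quota

We first consider sizes that are fixed before the valuations are known.

**Theorem 1.** *Let $q_1,\dots,q_n\ge2$, and consider the condition*
$$(q_i-1)\mid q_h\quad\text{or}\quad(q_h-1)\mid q_i\qquad\text{for all }i\ne h.\tag{2}$$

1. *If (2) fails, then $q$ is not safe, even for identical binary valuations.*
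2. *If (2) holds and $q$ does not contain all of 4, 5 and 6, then $q$ is safe.*

*Proof Sketch.* Give agent $i$ the marks $0,\frac1{q_i-1},\frac2{q_i-1},\dots,1$. Under identical binary valuations, AEF-1 forces the valuable items to be distributed according to the smallest marks. If a pair violates (2), a suitable number of valuable items makes every such distribution fail.

Conversely, let the agents pick in the order of their marks. With suitable tie-breaking, each pair picks in a pattern $i\,h^e\,i\,h^e\cdots i$. Then $i$ can remove her last pick, and $h$ can remove $i$'s first pick. Appendix A.1 gives the full proof. ∎

For example, $(3,4,6,30,870)$ is safe. The vector $(k,\dots,k)$ is unsafe for every $k\ge3$, so an imbalance of at least 2 is sometimes necessary.

**Corollary 1.** *If $n\ge3$ and $q$ is safe with all $q_i\ge3$, then $\min_iq_i\le\sqrt m+1$ and $\max_iq_i>2^{2^{n-2}}$.*

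*Proof.* By (2), the numbers $q_i-1$ are pairwise coprime, so we may assume $q_1<\dots<q_n$. Also by (2), $q_h\ge q_i+2$ implies $(q_i-1)\mid q_h$.

If $q_3\ge q_2+2$, then $m\ge q_3\ge(q_1-1)(q_2-1)\ge(q_1-1)^2$. If $q_3=q_2+1$, then $q_1-1$ divides $q_3$ but not $q_2$. This forces $q_2=q_1+1$ and then $q_1=4$, while $m\ge15$. The first claim holds in both cases.

Let $\Pi_j=\prod_{i\le j}(q_i-1)$. For $j\ge4$, both $q_{j-1}$ and $q_j$ are multiples of $q_1-1$, so they differ by at least two. Thus $\Pi_{j-1}\mid q_j$, which gives $\Pi_j-1\ge(\Pi_{j-1}-1)^2$. Since $\Pi_3-1\ge16$, we obtain $q_n\ge\Pi_{n-1}>2^{2^{n-2}}$ for $n\ge4$. For $n=3$ we have $q_3\ge5$. ∎

## 5 AEF-1 with nearly equal sizes

We now let the sizes depend on the valuations. Put
$$K=3n\,9^n,\qquad C=K^{n^3}.$$

**Theorem 2.** *Every instance with additive valuations has an AEF-1 allocation with imbalance less than $(n+1)C=2^{O(n^4)}$. Such an allocation can be found in polynomial time.*

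The idea is to stop round robin early and use the remaining items to lower the averages of envied bundles. The difficulty is that the holder of an envied bundle may be envious herself, so that she cannot afford another item. We therefore arrange the agents in groups. Within a group, envy is small enough to be settled by boundedly many picks. Members of later groups prefer their bases so strongly to those of earlier groups that they can afford many more items.

### 5.1 Rotations and picks

An agent is *saturated* if no unallocated item is worth more to her than her current average. Fix a set $S$ of agents, and call a member *content* if she envies no bundle held in $S$. We use two moves within $S$.

- **Rotation.** Take a cycle of agents who are not content, in which the next agent's bundle is always a favorite among those held in $S$. Give each of them the next bundle.
- **Pick.** A content agent adds a favorite unallocated item to her bundle.

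**Lemma 1.** *Suppose all members of $S$ are saturated and hold at least two items. Moves within $S$ have the following properties.*

1. *All members stay saturated.*
2. *An agent who is rotated becomes content. A content agent stays content until she picks.*
3. *An agent who takes part in a move then accepts all bundles in $S$. An agent who accepts them all continues to do so.*
4. *Suppose no rotation is possible, $\emptyset\ne S'\subseteq S$, and no member of $S'$ envies a bundle held in $S\setminus S'$. Then $S'$ contains a content agent.*

*Proof.* A rotation raises the averages of its participants and makes them content. It changes no comparison made by anyone else.

After a pick, the picker's average is at least the value of her new item, so she is saturated. She accepts every bundle in $S$ by removing that item.

Consider another member $i$, with worst item $c\in A_i$. She accepts $B$ exactly when
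$$u_i(B)\le u_i(A_i-c)\quad\text{or}\quad u_i(B-g)\le u_i(A_i)\text{ for some }g\in B.$$
Both right-hand sides are at least $u_i(A_i)$, and hence at least her value for the picked item. So each inequality survives adding that item to $B$. The same holds for $u_i(B)\le u_i(A_i)$.

Finally, if nobody in $S'$ were content, every member's favorite bundle would be held in $S'$. Following favorites would give a rotation. ∎

At most $n$ rotations can occur in a row, and afterwards somebody is content. Taking $S=N$ gives the following.

**Corollary 2.** *Suppose a partial allocation is AEF-1, and all agents are saturated and hold at least two items. By adding items and permuting bundles, it can be completed to an AEF-1 allocation in polynomial time.*

### 5.2 The algorithm

If $m<(n+1)C$, any AEF-1 allocation meets the bound. Otherwise, run $k=\lfloor(m-C)/n\rfloor$ rounds of round robin. Then $k\ge C$ and $C\le|P|<C+n$. The symbols $Y_a,P,\lambda_i,\beta_i$ refer to this moment throughout the section.

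For $x\ge\lambda_i$ and $0\le t\le C$, define
$$D_i(x,t)=\frac1k\sum_{j=1}^t\bigl(x-\beta_i(j)\bigr).$$
The summands are nonnegative and nondecreasing. Hence $D_i$ is nondecreasing in $t$, and
$$D_i(x,t+t')\ge D_i(x,t)+D_i(x,t')\qquad(t+t'\le C).\tag{3}$$
Since $t\le k$, the function $x-D_i(x,t)$ is nondecreasing in $x$.

**Step 1: choosing a scale.** Choose $L\in\{1,K,\dots,K^{n^3-1}\}$ such that, for every agent $i$ and all $a\ne b$ with $x=u_i(Y_a)\ge\lambda_i$,
$$x-u_i(Y_b)\notin\bigl(D_i(x,L),\,D_i(x,KL)\bigr].\tag{4}$$
There are fewer than $n^3$ triples $(i,a,b)$. Each rules out at most one candidate, because its intervals are disjoint. So $L$ exists, and $KL\le C$.

**Step 2: grouping.** Reassign the bases and form groups as follows.

**Lemma 2.** *In polynomial time, one can find a permutation $\sigma$, an ordered partition $S_1,\dots,S_r$ of $N$, and numbers $x_i\ge\lambda_i$ with the following properties. When every agent $i$ receives $Y_{\sigma(i)}$:*

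- *(a) $u_i(Y_{\sigma(i)})\ge x_i-D_i(x_i,L)$;*
- *(b) $u_i(Y)\le x_i$ for every base $Y$ in $i$'s group;*
- *(c) $u_i(Y)\le x_i-D_i(x_i,KL)$ for every base $Y$ in an earlier group.*

*Proof.* Start with the identity permutation and form the groups from last to first. Let $N'$ be the set of ungrouped agents. We maintain
$$u_i(Y_{\sigma(i)})\ge\lambda_i-D_i(\lambda_i,L)\qquad(i\in N').$$

For $i\in N'$, let $x_i$ be the maximum of $\lambda_i$ and her averages for the bases held in $N'$. Call such a base *suitable* for $i$ if its average is at least $x_i-D_i(x_i,L)$. Every agent has a suitable base: her own if $x_i=\lambda_i$, and a favorite otherwise.

Draw an arc from each agent to every holder of a base suitable for her. Take a strongly connected component $S$ with no outgoing arc. If a member of $S$ holds an unsuitable base, she lies on a cycle of length at least two. Give each agent on this cycle the base she points to, and redraw the graph. This leaves the numbers $x_i$ unchanged and increases the number of agents holding suitable bases. It preserves the invariant because $x-D_i(x,L)$ is nondecreasing in $x$.

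After at most $n$ repetitions, every member of the chosen component $S$ holds a suitable base. Make $S$ a group, fix its members' numbers $x_i$, and remove it from $N'$. Properties (a) and (b) hold. All bases remaining in $N'$ are unsuitable for the members of $S$. Since $x_i$ is $i$'s average for some base, (4) gives (c). ∎

**Step 3: saturation.** Run $L$ further rounds of round robin. Let $y$ be $i$'s value for her last pick, so that $y\le\beta_i(L)$. Her other new items are worth at least $y$. By (a), her base has average at least
$$x_i-\tfrac Lk\bigl(x_i-\beta_i(L)\bigr)\ge\beta_i(L)\ge y.$$
No unallocated item is worth more than $y$ to her. Thus all agents are saturated.

**Step 4: serving the groups.** Put $T_0=nL$ and $T_\ell=9^{|S_\ell|}T_{\ell-1}$. Then $3T_r=KL\le C$. Call a bundle of group $S_\ell$ *full* if it contains at least $4T_{\ell-1}$ items of $P$.

For $\ell=1,\dots,r$, repeat the following within $S_\ell$ until all its bundles are full.

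1. Perform rotations until none is possible.
2. Among the bundles with content holders, choose the one that least recently received an item. Let its holder pick.

A bundle keeps its identity when it changes hands.

**Step 5: completion.** Allocate the remaining items by Corollary 2.

### 5.3 Analysis

When discussing agent $i$, abbreviate $x=x_i$ and $D(t)=D_i(x_i,t)$. As long as at most $C$ items of $P$ have been taken, all bundle sizes lie in $[k,2k]$. We need two estimates for Steps 3 and 4.

First, if at most $T\le T_r$ items of $P$ have been taken in total, then
$$u_i(A_i)\ge x-D(L)-D(T)\ge x-D(L+T).\tag{5}$$
Indeed, by (a) she starts with an average of at least $x-D(L)$, and rotations only help her. By (b) and (1), her average never exceeds $x$. If she makes the $t$-th pick from $P$, the item is worth at least $\beta_i(t)$, so her average falls by at most $(x-\beta_i(t))/k$. Summing and using (3) gives (5).

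Second, let $B$ consist of a base $Y$ with $u_i(Y)\le x$ and $t\le C$ items of $P$. Summing $x-v_i(g)$ over $B$ gives at least $k(x-u_i(Y))+kD(t)$. Hence
$$u_i(B)\le x-\tfrac12\bigl(x-u_i(Y)+D(t)\bigr).\tag{6}$$

**Lemma 3.** *Step 4 finishes group $S_\ell$ with at most $T_\ell$ items of $P$ taken in total.*

*Proof.* By induction, at most $T=T_{\ell-1}$ items have been taken when the group starts. Let $s=|S_\ell|$. We show that the group finishes within $4Ts2^s$ picks. This suffices because $1+4s2^s\le9^s$. During these picks, unallocated items remain and all sizes are at most $2k$.

We make two observations about a member $i$ of the group.

*(i) If $i$ has not picked in Step 4, she envies no full bundle of the group.* Her average is at least $x-D(L+T)$ by (5). By (6) and (3), a full bundle has average at most $x-\frac12D(4T)\le x-D(2T)$, and $L\le T$.

*(ii) If $i$ has picked in Step 4, she does not envy a different bundle of the group that has received at least two items since her last pick.* Let $z$ be her average just before that pick, and let $y\le z$ be the value of the item. Her average has since been at least $z-(z-y)/k$. The other bundle had average at most $z$, and each later item is worth at most $y$. Its average is now at most $z-2(z-y)/(2k)$.

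Call a stretch of consecutive picks *wasted* if each goes to a bundle that is already full. We claim that a wasted stretch of $2^j-1$ picks serves at least $j$ different bundles. This is clear for $j=1$.

Assume the claim for $j$, and suppose a wasted stretch of $2^{j+1}-1$ picks serves a set $H$ of at most $j$ bundles. Its first $2^j-1$ picks serve all of $H$, and so do the next $2^j-1$. Consider the moment just before its last pick, when no rotation is possible. Some bundle of the group is not full, so the set $S'$ of members holding bundles outside $H$ is nonempty.

Suppose nobody in $S'$ is content, and take $i\in S'$. If she has not picked in Step 4, then by (i) she envies no bundle in $H$. If she has, Lemma 1(2) shows that she has not been rotated since her last pick. That pick went to her present bundle, so it preceded the stretch. By (ii), she again envies no bundle in $H$. This contradicts Lemma 1(4).

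Thus some bundle outside $H$ has a content holder. It was served less recently than every bundle in $H$, so the last pick goes outside $H$. This contradiction proves the claim.

A wasted stretch cannot serve all $s$ bundles, since the group would already have finished. Hence every $2^s$ consecutive picks include one for a bundle that is not full. After at most $4Ts$ picks of this kind, all bundles are full. ∎

*Proof of Theorem 2.* We show that the partial allocation after Step 4 is AEF-1. Let $i\in S_\ell$. Her bundle does not change after her group finishes, so (5) and Lemma 3 give
$$u_i(A_i)\ge x-D(L+T_\ell).$$
Let $B$ be another bundle.

**Case 1: $B$ is in the same group.** No bundle was full after Step 3, so every bundle was served in Step 4. Hence $i$ either picked or was rotated. She accepts $B$ by Lemma 1(3).

**Case 2: $B$ is in an earlier group.** We have $KL=3T_r\ge2(L+T_\ell)$. By (c), (6) and (3),
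$$u_i(B)\le x-\tfrac12D(KL)\le x-D(L+T_\ell).$$
So $i$ does not envy $B$.

**Case 3: $B$ is in a later group.** Then $B$ consists of a base $Y_a$ and $t\ge4T_\ell$ items of $P$. By (1) and $x\ge\lambda_i$,
$$\sum_{g\in Y_a-g_a}\bigl(x-v_i(g)\bigr)\ge(k-1)x-k\lambda_i+\beta_i(1)\ge-kD(1).$$
The same sum over $B-g_a$ is therefore at least $kD(t)-kD(1)\ge kD(t-1)$. Since $t-1\ge3T_\ell\ge2(L+T_\ell)$,
$$u_i(B-g_a)\le x-\tfrac12D(t-1)\le x-D(L+T_\ell).$$
So $i$ accepts $B$ by removing $g_a$.

All agents are still saturated, so Step 5 returns a complete AEF-1 allocation. Every final bundle contains a base. Thus the imbalance is at most $|P|<C+n\le(n+1)C$.

The number $C$ has $O(n^4)$ bits, and Steps 1–5 run only when $C\le m$. There are at most $m$ picks, with at most $n$ rotations before each. Hence the running time is polynomial. ∎

## 6 A polynomial bound for integer valuations

The bound in Theorem 2 allows for values that fall sharply from one pool item to the next. With bounded integer values, such falls are rare. We can then stop round robin at a point where each agent values her best remaining items almost equally, and use these items like money.

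**Theorem 3.** *If all item values lie in $\{0,\dots,U\}$, where $U\ge1$, then an AEF-1 allocation with imbalance $O(n^6\log(U+1))$ exists and can be found in polynomial time.*

*Proof Sketch.* At such a point, shift each valuation so that the agent's best remaining items are worth almost zero. Adding them to a bundle essentially changes only its size, so size acts as a multiplicative price.

We cap each agent's value for a base slightly above her value for her own base. We then compute an envy-free assignment and prices for the capped values. The cap ensures that each bundle needs only $O(n)$ further items.

When the cap is inactive, an agent accepts a bundle by removing one of her own new items, which compensates for rounding the sizes. When it is active, she removes the first item of the other base. Appendix A.2 gives the full proof. ∎

## 7 Conclusion and Future Work

For additive valuations, AEF-1 is compatible with bundle sizes that are equal up to a term independent of the number of items. With three or more agents, no choice of sizes made in advance gives such a guarantee.

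The worst-case imbalance lies between 2 and $2^{O(n^4)}$, and we do not know whether it grows with $n$. It is also open whether every unequal quota can be met up to an error depending only on $n$. Our algorithms exchange whole bundles, so they do not apply directly to unequal targets. Finally, Theorem 1 leaves undecided the vectors that satisfy (2) and contain 4, 5 and 6.

## A Full Proofs

### A.1 Theorem 1

We begin with an arithmetic lemma.

**Lemma 4.** *Let $p,q\ge2$ be integers, and put $\bar p=p-1$ and $\bar q=q-1$. If $\bar p\nmid q$ and $\bar q\nmid p$, then there are integers $0<a<\bar p$ and $0<c<\bar q$ with*
$$\frac cq<\frac a{\bar p}<\frac{c+1}q,\qquad \frac ap<\frac c{\bar q}<\frac{a+1}p.\tag{7}$$

*Proof.* By symmetry, assume $p\le q$. We have $\bar p\ge2$. Write $q=e\bar p+f$ with $e\ge1$ and $0<f<\bar p$. Define
$$c_a=\lfloor aq/\bar p\rfloor,\qquad F(a)=c_ap-a\bar q,\qquad I=\{a:0<a<\bar p,\ \bar p\nmid aq\}.$$
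For $a\in I$ and $c=c_a$, the first part of (7) holds. The second part is equivalent to $0<F(a)<\bar q$, and it implies $0<c<\bar q$.

Both $1$ and $\bar p-1$ belong to $I$. We have $F(1)=e+1-f\le e<\bar q$, so we are done if $F(1)>0$.

Suppose $F(1)\le0$. Then $\bar q\ge ep\ge p$, and $\bar q\nmid p$ gives $\bar q>p$. Since $c_{\bar p-1}=\bar q-e$, we have $F(\bar p-1)=\bar q-F(1)>0$. So there are consecutive elements $a<a'$ of $I$ with $F(a)\le0<F(a')$.

Each increment $c_{j+1}-c_j$ is at most $e+1$, and it equals $e$ when $\bar p\mid jq$. Thus $c_{a'}-c_a\le(a'-a)e+1$, and
$$F(a')\le F(a)+(a'-a)F(1)+p\le p<\bar q.$$
The pair $(a',c_{a'})$ is as required. ∎

*Proof of Theorem 1.* Give each agent $j$ the $q_j$ marks $0,\frac1{q_j-1},\dots,1$. Marks are counted with multiplicity, so there are $m$ in total.

**Part 1.** Let all agents value the same $t$ items at 1 and the others at 0, and write $u$ for the common average. Suppose an AEF-1 allocation with sizes $q$ gives $a_j$ valuable items to agent $j$. Call her first $a_j$ marks *used*.

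After at most one removal, the average of $A_j$ lies between $\frac{a_j-1}{q_j-1}$ and $\frac{a_j}{q_j-1}$. So AEF-1 implies
$$\frac{a_j}{q_j-1}\ge\frac{a_l-1}{q_l-1}\qquad\text{for all }j,l.$$
Thus no unused mark is smaller than a used mark.

Take agents $i,h$ violating (2), and apply Lemma 4 to $q_i$ and $q_h$. By the symmetry of (7), we may assume that $x=\frac a{q_i-1}\le\frac c{q_h-1}$. Note that $0<x<1$.

*Case 1: the inequality is strict.* Let $t$ be the number of marks that are at most $x$. Then $a_i=a+1$ and $a_h\le c$. By (7), for every item $g$,
$$u(A_h)\le\frac c{q_h}<\frac a{q_i-1}\le u(A_i-g),\qquad u(A_h-g)\le\frac c{q_h-1}<\frac{a+1}{q_i}=u(A_i).$$
So $h$ does not accept $A_i$.

*Case 2: equality holds.* Let $t$ be one more than the number of marks below $x$. At least two agents have the mark $x$, and exactly one of them, say $l$, uses it. Let $j$ be another. Then $a_j=x(q_j-1)$ and $a_l=x(q_l-1)+1$. Hence $u(A_j)<x<u(A_l)$, and $u(A_j-g)\le x\le u(A_l-g)$ for every $g$. A single removal leaves one of the two bundles unchanged, so $j$ does not accept $A_l$.

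In both cases, the chosen instance has no AEF-1 allocation with sizes $q$.

**Part 2.** We first order the agents so that $(q_i-1)\mid q_h$ whenever $i$ precedes $h$. Put the agents with quota 2 first. By (2), the remaining quotas are distinct, and $q_h\ge q_i+2$ implies $(q_i-1)\mid q_h$. Three consecutive integers $p,p+1,p+2$ among them would force $(p-1)\mid3$, and hence $p=4$, which is excluded. So we can sort them increasingly and then swap each pair of consecutive integers. This gives the required order.

Process the marks in increasing order, letting the owner of each take a favorite unallocated item. Break ties at 0 by the order above, ties at 1 by its reverse, and other ties arbitrarily.

Let $i$ precede $h$, and write $q_h=e(q_i-1)$. The marks of $i$ are the multiples of $e/q_h$ in $[0,1]$. For $0<t<q_h-1$, the mark $t/(q_h-1)$ of $h$ lies strictly between $t/q_h$ and $(t+1)/q_h$. Thus the two agents pick in the pattern $i\,h^e\,i\,h^e\cdots h^e\,i$.

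Agent $i$ weakly prefers each of her picks to every item in the block that follows it. So she accepts $A_h$ by removing her last pick. Agent $h$ weakly prefers every item in a block to the pick of $i$ that follows it. So she accepts $A_i$ by removing its first item. ∎

### A.2 Theorem 3

Put
$$L=5n^2,\qquad\varepsilon=\frac1{30n^2},\qquad J=1+\lceil\log_{1+\varepsilon/2}U\rceil,\qquad R=nLJ.$$
Then $12n\le R=O(n^5\log(U+1))$. If $m<3nR$, any AEF-1 allocation meets the bound. Otherwise let $k_0=\lfloor m/n\rfloor-2R\ge R$.

**Step 1: stopping round robin.** Inspect round robin after $k=k_0,k_0+L,\dots,k_0+R$ rounds. At each inspection the pool has at least $nR\ge L$ items. Stop as soon as
$$\beta_i(1)-\beta_i(L)\le\varepsilon\bigl(\lambda_i-\beta_i(1)\bigr)\qquad\text{for all }i.\tag{8}$$

Suppose all $nJ+1$ inspections fail. Then some agent $i$ violates (8) at least $J+1$ times. Let $b$ be her best pool value after $k_0$ rounds. At every inspection, at least half of her items are worth $b$ or more, and the rest are worth at least $\beta_i(1)$. Hence $\lambda_i-\beta_i(1)\ge(b-\beta_i(1))/2$. A violation therefore gives
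$$b-\beta_i(L)>(1+\varepsilon/2)\bigl(b-\beta_i(1)\bigr).$$
After $L$ more rounds, her best pool value is at most the present $\beta_i(L)$. So the integer $b-\beta_i(L)$ is at least 1 at her first violation, and it grows by a factor of at least $1+\varepsilon/2$ at each further violation. It would eventually exceed $U$, a contradiction.

Fix an inspection satisfying (8). Adding a constant to all of an agent's item values, or scaling them by a positive number, preserves her comparisons of nonempty sets. It also preserves (1) and (8). We may therefore assume
$$\beta_i(1)=0,\qquad\lambda_i\in\{0,1\},\qquad\beta_i(L)\ge-\varepsilon\lambda_i,\qquad v_i(Y_a-g_a)\le k\lambda_i.\tag{9}$$

**Step 2: prices.** Let $\gamma=1+3/k$. Since $k\ge12n$,
$$\gamma^n\le e^{3n/k}\le1+4n/k\le4/3.$$
If $\lambda_i=1$, put $w_i(a)=\min\{\gamma,\max\{0,u_i(Y_a)\}\}$. If $\lambda_i=0$, put $w_i(i)=1$ and $w_i(a)=0$ for $a\ne i$.

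Choose a permutation $\sigma$ maximizing $\prod_iw_i(\sigma(i))$. The identity has product 1, so
$$\prod_{i\in I}w_i(\sigma(i))\ge\gamma^{|I|-n}\qquad\text{for every }I\subseteq N.\tag{10}$$
In particular, $w_i(\sigma(i))\ge3/4$.

Form a directed graph on the bases in which the arc $\sigma(i)\to a$ has weight $w_i(a)/w_i(\sigma(i))$. By the choice of $\sigma$, no cycle has product greater than 1. Let $p_a$ be the largest product of a path ending at $a$, allowing the empty path. By (10), $1\le p_a\le\gamma^n$. Extending a path by one arc shows that
$$\frac{w_i(\sigma(i))}{p_{\sigma(i)}}\ge\frac{w_i(a)}{p_a}\qquad\text{for all }i,a.\tag{11}$$

**Step 3: rounding.** Let $\eta=1/(3n)$. Choose $z\in[0,1]$ such that every $\pi_a=(k+z)p_a$ has fractional part at least $\eta$. Since $1\le p_a\le2$, each base excludes a set of values of $z$ of measure at most $2\eta$. Hence a valid $z$ exists. The least one is either 0 or makes some fractional part equal to $\eta$, so there are $O(n)$ candidates to check.

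Put $q_a=\lceil\pi_a\rceil$. As $\pi_a\le(k+1)(1+4n/k)\le k+4n+\frac43$, we have
$$k+1\le q_a\le k+5n,\qquad q_a-1\le\pi_a-\eta.$$
In turn, each agent $i$ receives $Y_{\sigma(i)}$ and takes $q_{\sigma(i)}-k$ favorite unallocated items. At most $L$ items are taken in total, so each of her new items is worth between $-\varepsilon\lambda_i$ and 0 to her.

**Step 4: verification.** Fix an agent $i$ and another bundle $B$, with base $Y_a$.

If $\lambda_i=0$, then $\sigma(i)=i$ and $u_i(A_i)=0$. She is saturated, and (9) gives $u_i(B-g_a)\le0$. So she accepts $B$.

Now let $\lambda_i=1$, and put $\theta=kw_i(\sigma(i))/\pi_{\sigma(i)}$. Since $\pi_{\sigma(i)}\le3k/2$, we have $\theta\ge1/2$. By (11), $\theta\ge kw_i(a)/q_a$. Let $c$ be one of her new items. Both $v_i(A_i)$ and $v_i(A_i-c)$ are at least
$$kw_i(\sigma(i))-5n\varepsilon=\theta\pi_{\sigma(i)}-\eta/2\ge\theta(\pi_{\sigma(i)}-\eta)\ge\theta(q_{\sigma(i)}-1).$$
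Thus $u_i(A_i-c)\ge\theta$ and $u_i(A_i)\ge\frac k{k+1}\theta>0$. In particular, she is saturated.

If $u_i(Y_a)\le\gamma$, then
$$u_i(B)\le\frac{kw_i(a)}{q_a}\le\theta\le u_i(A_i-c).$$
Otherwise $kw_i(a)=k+3$, and (9) gives
$$u_i(A_i)\ge\frac k{k+1}\cdot\frac{k+3}{q_a}\ge\frac{k+1}{q_a}\ge\frac k{q_a-1}\ge u_i(B-g_a).$$
In both cases she accepts $B$.

Corollary 2 now completes the allocation. Every final bundle has at least $k\ge k_0$ items, so the imbalance is at most
$$m-nk_0<2nR+n=O(n^6\log(U+1)).$$
The permutation and the prices come from an assignment problem and a path problem with rational multiplicative weights. Hence every step runs in polynomial time. ∎
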